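# How linear can an estimate of the index in a single-index model be?

Claude

*Autonomous unpublished manuscript*

**Keywords:** single-index model, structural adaptation, linear expansion, lower bound, adaptation.

## Abstract

The iterated average derivative estimate of Hristache, Juditsky and Spokoiny is linear in the errors up to a remainder of order $(\log n/n)^{2/3}$, with probability $1-O(\log n/n)$. We show that under their assumptions no estimate has a remainder of smaller order uniformly over the model. Our example has Gaussian errors, links with slopes between two positive constants, and one Cantor-distributed regressor. In this example, an estimate with the above remainder, even for linear links only, is not uniformly $\sqrt n$-consistent over links of smoothness $s\le 3/2$. Over Lipschitz links uniform $\sqrt n$-consistency is possible, but only for estimates that are not uniformly asymptotically linear in the linear model. These statements follow from matching bounds on the remainders that one estimate can attain over several Hölder classes.

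## 1 Introduction

We observe
$$Y_i=f(X_i)+\varepsilon_i,\qquad f(x)=g(\theta^Tx),\qquad i=1,\dots,n,\tag{1.1}$$
with $X_i\in[-1,1]^d$, $d\ge2$. The link $g$ is unknown, and the unit vector $\theta$ is to be estimated.

The average derivative method of Stoker (1986) and Powell et al. (1989) needs a smooth design density. Hristache, Juditsky and Spokoiny (2001), cited below as HJS, removed this requirement. They estimate gradients in elliptic windows, which are flattened step by step along the current estimate of $\theta$. The design only has to be non-degenerate in each window. For twice differentiable links their analysis gives
$$\widehat\theta-\theta=\text{a term linear in the errors}+O\big((\log n/n)^{2/3}\big)\tag{1.2}$$
with probability $1-O(\log n/n)$. The iteration stops when the windows have thickness $(\log n/n)^{1/3}$, and the procedure is described as adaptive to the smoothness of the link. We ask whether the remainder in (1.2) can be reduced, and whether it is compatible with such adaptation.

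Remainders of particular estimates have been studied since Bahadur (1966) and Kiefer (1967). Klaassen (1987) related the existence of asymptotically linear estimates to estimation of the influence function, and Ritov and Bickel (1990) showed that information bounds need not be attainable. Lower bounds valid for all estimates usually concern the risk. This includes the case where a second-order term dominates the error (Robins et al., 2008; Balakrishnan et al., 2023), and second-order expansions of the minimax risk (Dalalyan et al., 2006). The remainder in (1.2) is smaller than the error, so bounds on the risk do not determine it. We know of no earlier lower bound for it.

We give one design distribution that meets the conditions of HJS and on which the question can be settled. Consider expansions that hold uniformly with probability $1-e^{-\lambda}$, for instance with $2\log n\le\lambda\le n^{1/3}$. Let $\sqrt{\lambda/n}\le\rho\le1$. If any estimate has remainder $\lambda/(n\rho)$ for linear links, then for increasing links of smoothness $s\ge1$ it cannot improve on the order
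$$\frac{\lambda}{n\rho}+\min\Big\{\rho^s,\sqrt{\lambda/n}\Big\}.\tag{1.3}$$
A window estimate of thickness $\rho$ attains (1.3) simultaneously for all $s$ in a bounded range. Thus the trade-off involved in stopping the iteration applies to every estimate. The best remainder for a given $s$ is $(\lambda/n)^{s/(s+1)}$, so (1.2) is sharp, including the logarithm. The first-order consequences stated in the abstract also follow. We show in addition that, on this design, polynomials of bounded degree in the responses cannot estimate a non-vanishing multiple of $\theta$ at the rate $n^{-1/2}$.

Section 2 describes the example and the estimate. Section 3 contains the main results, and Section 4 treats polynomial statistics. All proofs are in Section 5. Numbered statements of HJS refer to their preprint of May 1998.

## 2 Description of the example and of the estimate

### 2.1 The idea

This subsection is informal. Let the first regressor take its values in the middle-thirds Cantor set $\mathcal C\subset[0,1]$. At each scale $\rho$ there is a smooth sawtooth $\chi$ of height about $\rho$ that has slope one near $\mathcal C$ and falls back in the gaps. For $|a|\lesssim\rho$, the function $x_1+ax_2+q\chi(x_1+ax_2)$ equals $x_1+(1+q)ax_2+q\chi(x_1)$ on the design. So the model contains the linear regression
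$$f_{p,q}(x)=x_1+px_2+q\chi(x_1),\qquad |p|\lesssim\rho,\quad |q|\lesssim\rho^{s-1},\tag{2.1}$$
whose index is proportional to $(1+q,p,0,\dots,0)$. We have to estimate the ratio $p/(1+q)$, and the denominator belongs to a regressor of size $\rho$. This is the situation of a weak instrument (Staiger and Stock, 1997).

At $p=0$ the ratio does not depend on $q$. At $p=\rho$ its derivative in $q$ is about $-\rho$. The linear term of an accurate estimate must therefore change by a fixed fraction of its size between these two points. On the other hand, linear terms at nearby values of $p$ approximate the same estimate, and so they are close to each other. If the remainder is $r$, a change of this size needs a distance of order $\lambda/(nr)$ in $p$. For smaller $\rho$ the linear term cannot follow the ratio, and a bias $pq\asymp\rho^s$ results.

### 2.2 Estimation procedure

Fix an integer $m\ge2$, a level $\lambda\ge1$, and put $\delta=\sqrt{\lambda/n}$. For a unit vector $\vartheta$ let $\Pi_\vartheta=I-\vartheta\vartheta^T$. Define the windows
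$$U_i(\vartheta,b)=\big\{x:\ b^{-2}|\vartheta^T(x-X_i)|^2+|\Pi_\vartheta(x-X_i)|^2\le1\big\}.$$
Let $\mathcal N_b$ be a maximal $b$-separated subset of the unit sphere, and let $e_1$ be the first coordinate vector. Averages over $i$ are taken over the set $\mathcal I$ of Assumption 3 below. Given $\rho\in[\delta,1]$, we compute $\widehat\theta_\rho$ as follows. The constants $C_1$ and $C_3$ are chosen in Section 5.3.

1. Let $S(\vartheta,b)$ be the average over $i$ of the empirical covariance of $X_j$ and $Y_j$ within $U_i(\vartheta,b)$. With $b=n^{-1/2}$, minimize $|S(\vartheta,b)|$ over $\mathcal N_b$. Let $\widetilde\theta$ be the minimizer, with its sign chosen so that $\widetilde\theta^TS(e_1,1)\ge0$. If $\rho<C_1\delta$, return $\widetilde\theta$.

2. For $\vartheta\in\mathcal N_\rho$, fit a polynomial of degree $m-1$ by least squares in each $U_i(\vartheta,\rho)$. Let $\widehat\beta(\vartheta)$ be the average of the fitted gradients at the centres $X_i$.

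3. Put
$$\theta^\circ=\sum_{\vartheta\in\mathcal N_\rho}\varphi_\vartheta(\widetilde\theta)\frac{\widehat\beta(\vartheta)}{|\widehat\beta(\vartheta)|},\qquad
\varphi_\vartheta(y)=\frac{(2\rho-|y-\vartheta|)_+}{\sum_{\vartheta'\in\mathcal N_\rho}(2\rho-|y-\vartheta'|)_+},$$
where $0/0=0$. Return $\theta^\circ$ if $|\theta^\circ-\widetilde\theta|\le C_3\delta$, and $\widetilde\theta$ otherwise.

Step 2 is the step of HJS with local polynomials in place of local linear fits. Step 1 is related to the score criteria of Balabdaoui et al. (2019).

## 3 Main results

For $1\le s\le m$ let $\underline s$ be the largest integer smaller than $s$. The class $\mathcal F_s$ consists of the functions $g(\theta^Tx)$ with $|\theta|=1$, $|g(0)|\le1$ and, for $u\ne v$,
$$\frac12\le\frac{g(u)-g(v)}{u-v}\le2,\qquad |g^{(\underline s)}(u)-g^{(\underline s)}(v)|\le2|u-v|^{s-\underline s}.$$
The class $\mathcal F_{\rm lin}$ has the links $g(u)=au$ with $1/2\le a\le2$. It is contained in every $\mathcal F_s$.

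An estimate is any measurable function of the data with values in $\mathbb R^d$. Fix $B\ge1$.

**Definition.** An estimate $\widehat\theta$ has *remainder $r$ on $\mathcal F$*, at level $\lambda$, if for each $f\in\mathcal F$ there is a random vector
$$L_f=\sum_{i=1}^n\psi_{i,f}(X_1,\dots,X_n,Y_i),\qquad \mathbf E_fL_f=0,\qquad \mathbf E_f|L_f|^2\le B^2/n,$$
such that $\mathbf P_f(|\widehat\theta-\theta-L_f|>r)\le e^{-\lambda}$.

This covers weighted sums of the errors, as in (1.2), and sample means of influence functions. The $\psi_{i,f}$ may depend on $n$ and $f$ in any way.

We call $\widehat\theta$ *asymptotically linear on $\mathcal F$* if it has remainder $o(n^{-1/2})$ at some level $\lambda_n\to\infty$. We call it *$\sqrt n$-consistent on $\mathcal F$* if
$$\lim_{t\to\infty}\limsup_n\sup_{f\in\mathcal F}\mathbf P_f(|\widehat\theta-\theta|>t/\sqrt n)=0.$$

**Assumption 1.** The errors are independent, standard normal and independent of the design. The design is deterministic, or random with a law that does not depend on $f$.

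**Assumption 2.** The first coordinate of each $X_i$ lies in $\mathcal C$.

**Assumption 3.** The design is deterministic. There are a constant $C_V$ and a set $\mathcal I$ of at least $n/C_V$ indices such that, for all $i\in\mathcal I$, $|\vartheta|=1$ and $n^{-1/2}\le b\le1$, the window $U=U_i(\vartheta,b)$ satisfies
$$\sup_U\pi^2\le\frac{C_V}{\#\{j:X_j\in U\}}\sum_{X_j\in U}\pi^2(X_j)$$
for every polynomial $\pi$ of degree at most $m-1$.

Assumption 2 is used only for lower bounds, and Assumption 3 only for upper bounds. They are compatible with each other and with the design condition of HJS. Let $\mu$ be the product of the Cantor measure $\mu_0$ and the uniform distribution on $[-1,1]^{d-1}$.

**Proposition 1.** *Let $X_1,X_2,\dots$ be independent with law $\mu$. Let $\mathcal I$ index the points whose last $d-1$ coordinates lie in $[-1/2,1/2]$. Almost surely, for all large $n$, Assumption 3 holds with $C_V$ depending only on $d$ and $m$.*

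*If the constant in the initial bandwidth of HJS is large enough, their Assumption 5 also holds. It holds at all $X_i$ with $i\in\mathcal I$, for every window of their algorithm. It holds at all design points for the windows of step $k$ whose short axis is within a fixed multiple of $\rho_k=2^{-k}$ from $e_1$.*

Our main result is the following lower bound.

**Theorem 1.** *Let Assumptions 1 and 2 hold, and let*
$$1\le\lambda\le n^{1/3},\qquad r\ge\max\{\lambda/n,\ n^{-1/2}e^{-\lambda/4}\}.\tag{3.1}$$
*Suppose that $\widehat\theta$ has remainder $r$ on $\mathcal F_{\rm lin}$. For $1\le s\le m$ put*
$$\rho=\frac{\lambda}{nr},\qquad\Gamma_s=\min\big\{\rho^s,\sqrt{\lambda/n}\big\}.$$
*There are positive constants $c$ and $C$, depending only on $m$ and $B$, with the following properties.*

1. *If $\widehat\theta$ has remainder $r_s$ on $\mathcal F_s$, then $r+r_s\ge c\,\Gamma_s$.*
2. *If $\Gamma_s\ge C\max\{r,n^{-1/2}\}$, then $\sup_{f\in\mathcal F_s}\mathbf P_f(|\widehat\theta-\theta|\ge c\,\Gamma_s)\ge c$.*

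**Theorem 2.** *Let Assumptions 1 and 3 hold. There are constants $B_0$ and $C$, depending only on $d$, $m$ and $C_V$, with the following properties.*

1. *For all $t>0$, $\ \sup_{f\in\mathcal F_1}\mathbf P_f(|\widetilde\theta-\theta|>t/\sqrt n)\le Ce^{-t^2/C}$.*
2. *Let $B\ge B_0$, $1\le\lambda\le n^{1/3}$ and $\sqrt{\lambda/n}\le\rho\le1$. Then $\widehat\theta_\rho$ has remainder $C\lambda/(n\rho)$ on $\mathcal F_{\rm lin}$. For every $s\in[1,m]$ it has remainder $C$ times (1.3) on $\mathcal F_s$.*

Suppose that all three assumptions hold, that $B\ge B_0$, and that $r\le\sqrt{\lambda/n}$ satisfies (3.1). Then every estimate with remainders $r$ on $\mathcal F_{\rm lin}$ and $r_s\ge r$ on $\mathcal F_s$ is matched, up to a constant and for all $s$ at once, by one of the estimates $\widehat\theta_\rho$.

**Corollary.** *Let Assumptions 1–3 hold for all large $n$ with a fixed $C_V$, and let $B\ge B_0$.*

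1. *Fix $s\in[1,m]$ and $\gamma>2(s-1)/(s+1)$. For $\gamma\log n\le\lambda\le n^{1/3}$, the smallest remainder on $\mathcal F_s$ is of exact order $(\lambda/n)^{s/(s+1)}$.*

2. *Let $\lambda=\gamma\log n$ with $\gamma>2/3$, and let $\widehat\theta$ have remainder $O((\log n/n)^{2/3})$ on $\mathcal F_{\rm lin}$. For $s\le3/2$ it is not $\sqrt n$-consistent on $\mathcal F_s$. For $3/2\le s<2$ its remainder on $\mathcal F_s$ is at least of order $(\log n/n)^{s/3}$. Some such estimate is $\sqrt n$-consistent on $\mathcal F_s$ for every $s\in(3/2,m]$.*

3. *There are $\sqrt n$-consistent estimates on $\mathcal F_1$. None of them is asymptotically linear on $\mathcal F_{\rm lin}$.*

### 3.1 Comments

An exceptional probability $O(\log n/n)$ is below $n^{-\gamma}$ for each $\gamma<1$ and large $n$. Hence the first two parts of the Corollary apply to (1.2). In that case the proof uses only indices within $O((\log n/n)^{1/3})$ of $e_1$. By Proposition 1, windows oriented along these indices satisfy the condition of HJS at every design point, including the boundary. The links used are infinitely differentiable, and for $s=2$ they satisfy $g'\ge1/2$ and $|g''|\le2$.

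Theorem 1 has the form of a constrained risk inequality, as in Brown and Low (1996). Here the constraint is on the remainder, and the price of adaptation is a power of $n$: the exponent $s/3$ replaces $s/(s+1)$. The theorem is a statement about uniform linear expansions. It does not exclude a smaller remainder at a single $f$, or a more accurate Gaussian approximation of the *law* of an estimate.

Singularity of the design is not essential. The proof needs only the sawtooth of Lemma 1 at one scale. It applies, with other constants, when the first regressor is uniform on a periodic union of intervals that covers 99% of $[-1,1]$, with period a suitable multiple of $\rho$. That design depends on $n$. The Cantor design serves for all $n$, $s$ and $\lambda$.

Some irregularity is needed, however. Let the design have a known density $p$ that is bounded below on a ball, and let $W$ be a smooth probability density supported there. Inverse density weighting (cf. Ruud, 1986) gives the sample mean $-n^{-1}\sum Y_i\nabla W(X_i)/p(X_i)$. Its expectation is a positive multiple of $\theta$, and its normalization has remainder $O(\lambda/n)$ on all of $\mathcal F_1$. The larger remainder in (1.2) is thus the cost of the generality of the design in HJS.

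The procedure of Section 2.2 is meant only to show that the lower bound is attained. Its first step searches over about $n^{(d-1)/2}$ directions, and we make no claim about its computational efficiency.

## 4 Estimates without iteration

The average derivative estimate, and the first step of HJS, normalize a vector that is linear in the responses. The same example limits all such methods.

**Theorem 3.** *Let Assumptions 1 and 2 hold, and let $1<s\le m$. Let $\widehat\beta$ be a polynomial of degree at most $D\ge1$ in $Y_1,\dots,Y_n$, with coefficients in $\mathbb R^d$ that depend on the design in any way. Suppose that for each $f\in\mathcal F_s$ there is a number $c_f\ge1$ with $\mathbf E_f|\widehat\beta-c_f\theta|^2\le r^2$. Then*
$$r\ge c\,D^{-1}n^{-s/(2s+2)},$$
*where $c>0$ depends only on $m$. For an independent sample from $\mu$ and large $n$, a linear statistic attains the order $n^{-s/(2s+2)}$.*

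For $s=2$, the best rate of bounded degree on this random design is therefore $n^{-1/3}$ in every dimension. The rate $n^{-1/2}$ requires a degree of order at least $n^{1/6}$. The bound also applies to matrix polynomials that estimate $c_f\theta\theta^T$, such as averaged outer products of gradients (Samarov, 1993). To see this, take the first column and note that the proof uses only indices with $\theta_1\ge1/\sqrt2$.

## 5 Proofs

The letters $c$ and $C$ denote positive constants that may change from line to line. They depend only on the quantities allowed in the statement being proved.

**Lemma 1.** *There are constants $C_\chi\ge1$ and $c_\chi\in(0,1/4]$, depending only on $m$, with the following property. For each $\tau\in(0,1/12]$ there is a function $\chi$ with $|\chi|\le C_\chi\tau$ such that, whenever*
$$|p|\le\tau/2,\qquad|q|\le c_\chi\tau^{s-1},$$
*the function $f_{p,q}$ in (2.1) coincides on $\mathcal C\times[-1,1]^{d-1}$ with an element of $\mathcal F_s$. The index of this element is a positive multiple of $(1+q,p,0,\dots,0)$. Moreover, $f_{p,0}\in\mathcal F_{\rm lin}$ for $|p|\le1$.*

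**Proof.** Choose $l=3^{-j}$ with $4\tau\le l<12\tau$. The set $\mathcal C$ is covered by $2^j$ intervals $J$ of length $l$, whose centres $u_J$ are at least $2l$ apart. Fix a smooth function $\phi$ supported in $(-1,1)$, with $\phi(t)=t$ for $|t|\le3/4$. Put
$$\chi(u)=\sum_Jl\,\phi\big((u-u_J)/l\big).$$
The terms have disjoint supports, so $|\chi^{(i)}|\le C\tau^{1-i}$ for $0\le i\le m$. Also $\chi(u+v)=\chi(u)+v$ for $u\in\mathcal C$ and $|v|\le\tau$.

Let $a=p/(1+q)$, so that $|a|\le\tau$, and let $G(v)=v+q\chi(v)$. For $x_1\in\mathcal C$ and $|x_2|\le1$ we have $G(x_1+ax_2)=f_{p,q}(x)$. The link is therefore $g(t)=G(t\sqrt{1+a^2})$.

By interpolation, the Hölder constant of order $s-\underline s$ of $\chi^{(\underline s)}$ is at most $C\tau^{1-s}$. Hence $g$ meets the conditions defining $\mathcal F_s$ if $c_\chi$ is small. The last assertion is immediate. ∎

### 5.1 Proof of Theorem 1

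We use three small constants. We choose $\kappa\le1$ first, and then $c_0$ and $c_1\le1/12$. If $r>c_0\delta$, the first assertion is trivial, and the second is void for $C>1/c_0$. So assume $r\le c_0\delta$. Put
$$\delta_0=\kappa\delta,\qquad\tau=c_1\rho,\qquad q=\min\Big\{c_\chi\tau^{s-1},\frac{\delta_0}{C_\chi\tau}\Big\},\qquad H=C_\chi\tau q.$$
Then $c\,\Gamma_s\le H\le\delta_0$. Take $\chi$ from Lemma 1. The numbers $h_i=q\chi(X_{i1})$ satisfy $|h_i|\le H$.

Let $N=\lceil\tau/\delta_0\rceil$ and $p_k=k\tau/(2N)$ for $0\le k\le N$. Let $P_k$ and $Q_k$ be the laws of the data under $f_{p_k,0}$ and $f_{p_k,q}$. The second coordinate of the index of $f_{p,q}$ is
$$t(p,q)=\frac{p}{\sqrt{(1+q)^2+p^2}}.$$
For $p,q\in[0,1]$, differentiation gives
$$|\partial_pt|\le1,\qquad pq/12\le t(p,0)-t(p,q)\le pq.\tag{5.1}$$

Let $T$ and $L_k$ be the second coordinates of $\widehat\theta$ and of $L_{f_{p_k,0}}$. Put
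$$A_k=t(p_k,0)+L_k,\qquad G_k=\{|T-A_k|>r\}.$$
Then $P_k(G_k)\le e^{-\lambda}$. The main step is to show that one of the $A_k$ is biased under $Q_k$.

**Proposition 2.** *If $c_0$ and $c_1$ are small enough, there is $k\in\{0,N\}$ for which*
$$\beta_k=\mathbf E_{Q_k}A_k-t(p_k,q)\quad\text{satisfies}\quad|\beta_k|\ge cH.$$

We prove this in Section 5.2. First we collect some facts about changes of measure.

Let $\ell_b(\varepsilon)=\exp(b\varepsilon-b^2/2)$. For standard normal $\varepsilon$ and $|b|,|h|\le1$, integration of the derivatives with respect to the parameter gives
$$\|\ell_h-1\|_j\le C_j|h|,\qquad\|\ell_{b+h}-\ell_b-\ell_h+1\|_2\le C|b||h|.\tag{5.2}$$
For a given $k$, write $\ell_i=\ell_{h_i}(Y_i-f_{p_k,0}(X_i))$, so that $dQ_k/dP_k=\prod\ell_i$. Define
$$\xi_i=\frac{\delta_0}{H}(\ell_i-1),\qquad Z=\prod_{i=1}^n(1+\xi_i).$$
Under $P_k$ and given the design, the $\xi_i$ are independent and centred, with $\|\xi_i\|_j\le C_j\delta_0$. The negative part of $1+\xi_i$ is at most $\xi_i^4$, and $n\delta_0^4\le1$. Therefore
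$$\mathbf E_{P_k}|Z|\le(1+C\delta_0^4)^n\le C,\qquad\mathbf E_{P_k}Z^{18}\le\exp(Cn\delta_0^2).\tag{5.3}$$

**Lemma 2.** *Let $\kappa$ be a sufficiently small absolute constant. Let $P'$ and $P''$ be among $P_{k-1},P_k,Q_k$, omitting $P_{k-1}$ if $k=0$. If $P''(G)\le e^{-\lambda}$, then each of*
$$\mathbf E_{P_k}|W|1_G,\qquad\mathbf E_{P_k}|WZ|1_G,\qquad\mathbf E_{Q_k}|W|1_G$$
*is at most $\|W\|_{L^2(P')}e^{-7\lambda/24}$. In particular, each is at most $Cr$ if $\|W\|_{L^2(P')}\le\delta+B/\sqrt n$.*

**Proof.** Write each quantity as $\mathbf E_P|WZ'|1_G$, where $Z'$ is $1$ or $Z$. Apply Hölder's inequality with exponents $2$, $3$ and $6$ to the factors
$$|W|\Big(\frac{dP'}{dP}\Big)^{1/2},\qquad1_G\Big(\frac{dP''}{dP}\Big)^{1/3},\qquad|Z'|\Big(\frac{dP}{dP'}\Big)^{1/2}\Big(\frac{dP}{dP''}\Big)^{1/3}.$$
The first two norms are $\|W\|_{L^2(P')}$ and $P''(G)^{1/3}$.

The regression functions of the three laws differ by at most $2\delta_0$ at each design point. So every fixed moment of the likelihood ratios is at most $\exp(Cn\delta_0^2)$. By (5.3) and one more application of Hölder's inequality, the third norm is at most $\exp(C\kappa^2\lambda)$. This is at most $e^{\lambda/24}$ for small $\kappa$.

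The last assertion follows from $(\sqrt\lambda+B)e^{-7\lambda/24}\le Ce^{-\lambda/4}$ and (3.1). ∎

Now fix the value of $k$ given by Proposition 2, and write $P=P_k$ and $Q=Q_k$.

*First assertion.* Let $L'$ be the second coordinate of the linear term of $\widehat\theta$ at the element of $\mathcal F_s$ that corresponds to $Q$. Let $G'$ be the exceptional event of that expansion, and put $A'=t(p_k,q)+L'$. Then $\beta_k=\mathbf E_Q(A_k-A')$.

Outside $G_k\cup G'$ we have $|A_k-A'|\le r+r_s$. On these two events, write
$$A_k-A'=\big[L_k+t(p_k,0)-t(p_k,q)\big]-L'.$$
By (5.1), Lemma 2 applies to both terms. Hence $cH\le|\beta_k|\le r_s+Cr$, which proves the assertion.

*Second assertion.* The hypothesis, with a large constant, allows us to assume that $H\ge n^{-1/2}$ and that $H/r$, $\lambda$ and $n\ge\lambda^3$ are large.

Let $V=A_k-t(p_k,q)$, and let $X$ denote the design. Since $V$ is additive in the responses, $V=v_0+\sum_{i\ge1}v_i$, where
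$$v_0=\mathbf E_P(V\mid X),\qquad v_i=\mathbf E_P(V\mid X,Y_i)-v_0.$$
Here $\mathbf E_Pv_0^2\le B^2/n+H^2$ and $\sum_{i\ge1}\mathbf E_Pv_i^2\le B^2/n$. Put
$$V'=v_0+\sum_{i\ge1}v_i1\{\ell_i\le2\}.$$
By (5.2), $\mathbf E_P\ell_i^21\{\ell_i>2\}\le4\mathbf E_P(\ell_i-1)^4\le CH^4$. It follows that
$$Q(V\ne V')\le CnH^4\le C\lambda^2/n,\qquad\mathbf E_Q|V-V'|\le CH^2.$$

Given $X$, the variance of $V'$ under $Q$ is at most $2\sum_{i\ge1}\mathbf E_P(v_i^2\mid X)$. Its mean is
$$v_0+\sum_{i\ge1}\mathbf E_P\big[v_i(\ell_i1\{\ell_i\le2\}-1)\mid X\big].$$
Since $|\ell_i1\{\ell_i\le2\}-1|\le|\ell_i-1|$, the Cauchy–Schwarz inequality gives $\mathbf E_QV'^2\le C(n^{-1}+H^2)\le CH^2$.

Also $|\mathbf E_QV'|\ge|\beta_k|-CH^2\ge cH$. The Paley–Zygmund inequality now yields $Q(|V'|\ge cH)\ge c$. By Lemma 2, $Q(G_k)\le e^{-7\lambda/24}$. Therefore
$$Q\big(|T-t(p_k,q)|\ge cH-r\big)\ge c-C\lambda^2/n-e^{-7\lambda/24},$$
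and the assertion follows. ∎

### 5.2 Proof of Proposition 2

Write $\Delta_k(A)=\mathbf E_{Q_k}A-\mathbf E_{P_k}A$. Then
$$\Delta_N(A_N)-\Delta_0(A_0)=\sum_{k=1}^N\Delta_k(A_k-A_{k-1})+\sum_{k=1}^N(\Delta_k-\Delta_{k-1})(A_{k-1}).\tag{5.4}$$

We use the following identity. Let $A$ be additive in the responses given the design, and let $\zeta_i=\zeta_i(X,Y_i)$ be conditionally centred. A product of two or more distinct $\zeta_i$ is conditionally orthogonal to $A$. So
$$\mathbf E\,A\Big(\prod_i(1+\zeta_i)-1\Big)=\sum_i\mathbf E\,A\zeta_i.\tag{5.5}$$
In our applications all expectations exist by Hölder's inequality.

*The first sum.* Let $A=A_k-A_{k-1}$. Apply (5.5) under $P_k$, once with $\zeta_i=\ell_i-1$ and once with $\zeta_i=\xi_i$. This gives
$$\frac{\delta_0}{H}\,\Delta_k(A)=\mathbf E_{P_k}A(Z-1).$$
Outside $G_k\cup G_{k-1}$ we have $|A|\le2r$. By (5.3), this part of the expectation is at most $Cr$ in absolute value. On the two exceptional events, write
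$$A=\big[L_k+t(p_k,0)-t(p_{k-1},0)\big]-L_{k-1}$$
and apply Lemma 2 to each term. We obtain
$$|\Delta_k(A_k-A_{k-1})|\le CHr/\delta_0.$$

*The second sum.* Work under $P_{k-1}$, and let $b_i=(p_k-p_{k-1})X_{i2}$. Then $|b_i|\le\tau/N$. By (5.5),
$$(\Delta_k-\Delta_{k-1})(A_{k-1})=\mathbf E_{P_{k-1}}L_{k-1}\sum_i\big(\ell_{b_i+h_i}-\ell_{b_i}-\ell_{h_i}+1\big)(\varepsilon_i).$$
The summands are conditionally independent and centred. By (5.2) and the Cauchy–Schwarz inequality, the absolute value is at most
$$\frac{B}{\sqrt n}\cdot C\sqrt n\,\frac{H\tau}{N}\le\frac{CH\tau}{N}.$$

*Conclusion.* We have $N\le1+\tau/\delta_0$ and $\tau r=c_1\delta^2$. So (5.4) is at most
$$CH\Big(\frac r{\delta_0}+\frac{\tau r}{\delta_0^2}+\tau\Big)\le CH\Big(\frac{c_0}{\kappa}+\frac{c_1}{\kappa^2}+c_1\Big)$$
in absolute value. The constant $C$ does not depend on $c_0$ or $c_1$. Choose these so that the bound is at most $H/(48C_\chi)=\tau q/48$.

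Since $\beta_k=\Delta_k(A_k)+t(p_k,0)-t(p_k,q)$, with $p_0=0$ and $p_N=\tau/2$, the lower bound in (5.1) gives
$$\beta_N-\beta_0\ge\frac{\tau q}{24}-\frac{\tau q}{48}=\frac{H}{48C_\chi}.$$
This proves the proposition. ∎

### 5.3 Proof of Theorem 2 and of the Corollary

For fixed $\vartheta$ and $b$, write $U_i=U_i(\vartheta,b)$, and let $N_i$ be the number of design points in $U_i$. We use the covering argument of Lemma 1 in HJS.

The windows are unit balls of one norm. The unit ball around $X_j$ can be covered by $5^d$ sets of diameter at most one. If $X_i$ lies in one of these sets, then $U_i$ contains that set. Hence
$$\sum_i1\{X_j\in U_i\}/N_i\le5^d.$$
Consequently, if each window supplies a linear statistic with weights at most $C/N_i$, their average over $\mathcal I$ has weights at most $C/n$. Its stochastic part $\zeta$ is a centred Gaussian vector with
$$\mathbf E|\zeta|^2\le C/n,\qquad\mathbf P(|\zeta|>t/\sqrt n)\le Ce^{-t^2/C}.\tag{5.6}$$

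*The initial estimate.* The bound (5.6) applies to $S(\vartheta,b)$. Let $\bar S$ be its expectation, and let $\Delta=\Delta(\vartheta)=|\Pi_\vartheta\theta|$. On $U_i$, the function $\theta^Tx$ ranges over an interval of half-length
$$R=\big(\Delta^2+b^2(\theta^T\vartheta)^2\big)^{1/2}.$$
Since $g$ is Lipschitz,
$$|\bar S|\le C(\Delta+b),\qquad|\vartheta^T\bar S|\le Cb(\Delta+b).$$

The empirical covariance of $\theta^TX_j$ and $g(\theta^TX_j)$ in $U_i$ is at least half the empirical variance of $\theta^TX_j$. By Assumption 3, this variance is at least $R^2/C_V$. Thus
$$cR^2\le\theta^T\bar S\le|\vartheta^T\bar S|+\Delta|\bar S|.\tag{5.7}$$
It follows that $|\bar S|\ge c\Delta$ whenever $\Delta\ge Cb$.

Now let $b=n^{-1/2}$, and let $\vartheta_0\in\mathcal N_b$ be nearest to $\theta$. Then $|\bar S(\vartheta_0,b)|\le Cb$. If the minimizer is a point $\vartheta$ with $\Delta(\vartheta)\ge Cb$, the stochastic part at $\vartheta$ or at $\vartheta_0$ exceeds $c\Delta(\vartheta)$. At most $Cj^{d-1}$ points of the net have $\Delta\le jb$. Summing (5.6) over these shells gives
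$$\mathbf P\big(\Delta(\widetilde\theta)>tb\big)\le Ce^{-t^2/C}.$$

For $S(e_1,1)$ we have $R=1$, so $\theta^T\bar S\ge c$ and $|\bar S|\le C$. Hence $\theta^T\widetilde\theta>0$ except with probability $Ce^{-n/C}$. In that case $|\widetilde\theta-\theta|\le2\Delta(\widetilde\theta)$. Only $t\le2\sqrt n$ matters, so the first assertion follows.

*One direction of the net.* Let $\Sigma=\Pi_\vartheta+\rho\,\vartheta\vartheta^T$, which maps the unit ball onto $U_i(\vartheta,\rho)-X_i$. The fitted polynomial in $U_i$ is $N_i^{-1}\sum_{X_j\in U_i}K(x,X_j)Y_j$, where $K$ is the reproducing kernel for the empirical inner product. Assumption 3 gives $K(x,x)\le C_V$ on $U_i$, and so $|K|\le C_V$ on $U_i\times U_i$.

The gradient of a polynomial at the centre of the unit ball is bounded by $C$ times its supremum on the ball. Hence $\Sigma$ times the fitted gradient has weights at most $C/N_i$. The stochastic part $\zeta(\vartheta)$ of $\Sigma\widehat\beta(\vartheta)$ therefore satisfies (5.6).

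At most $C$ points of $\mathcal N_\rho$ lie within $3\rho$ of $\theta$. Choose $C_2$ so that, with probability at least $1-e^{-\lambda}$,
$$|\widetilde\theta-\theta|\le C_2\delta,\qquad|\zeta(\vartheta)|\le C_2\delta\quad\text{for all these points}.$$
We work on this event, and take $C_1>\max\{1,C_2\}$ large. If $\rho<C_1\delta$, the theorem holds with $L_f=0$, because $\delta\le C_1\delta^2/\rho$. So let $\rho\ge C_1\delta$.

Suppose first that $\rho^s\le\delta$, which implies $s>1$. For linear links the same argument applies, with $\rho^s$ replaced by zero.

If $|\vartheta-\theta|\le3\rho$, then $|\theta^T(x-X_i)|\le4\rho$ on $U_i$. Taylor's formula approximates $f$ there by a polynomial of degree $\underline s\le m-1$, with error $C\rho^s$. Let $\bar g\in[1/2,2]$ be the average of $g'(\theta^TX_i)$, and let $\eta=\widehat\beta(\vartheta)-\bar g\theta$. Then
$$\Sigma\eta=\zeta(\vartheta)+O(\rho^s).$$
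Since $\|\Sigma^{-1}\|=1/\rho$ and $\|\Pi_\theta\Sigma^{-1}\|\le4$, we get $|\eta|\le C\delta/\rho\le1/4$ for large $C_1$, and $|\Pi_\theta\eta|\le C\delta$. Therefore
$$\frac{\widehat\beta(\vartheta)}{|\widehat\beta(\vartheta)|}-\theta=\frac{\Pi_\theta\eta}{\bar g}+O(|\eta||\Pi_\theta\eta|)=L(\vartheta)+O\big(\rho^s+\delta^2/\rho\big),\tag{5.8}$$
where $L(\vartheta)=\bar g^{-1}\Pi_\theta\Sigma^{-1}\zeta(\vartheta)$.

*Combining the directions.* On the sphere the functions $\varphi_\vartheta$ sum to one and have Lipschitz constant $C/\rho$. Only points within $3\rho$ of $\theta$ contribute at $\theta$ or at $\widetilde\theta$. Put
$$L_f=\sum_\vartheta\varphi_\vartheta(\theta)L(\vartheta).$$
This vector is linear in the errors, and $\mathbf E|L_f|^2\le B_0^2/n$ by (5.6). Replacing $\varphi_\vartheta(\widetilde\theta)$ by $\varphi_\vartheta(\theta)$ in front of $L(\vartheta)$ costs at most $C\delta^2/\rho$. So (5.8) gives
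$$|\theta^\circ-\theta-L_f|\le C(\rho^s+\delta^2/\rho).$$
In particular $|\theta^\circ-\widetilde\theta|\le C_3\delta$ for a suitable $C_3$, and then $\widehat\theta_\rho=\theta^\circ$.

Finally, if $\rho^s>\delta$, Step 3 guarantees $|\widehat\theta_\rho-\theta|\le(C_2+C_3)\delta$, and we take $L_f=0$. This proves Theorem 2. ∎

*Proof of the Corollary.* An expansion remains valid if $r$ is increased or $\lambda$ is decreased.

For part 1, put $r_*=(\lambda/n)^{s/(s+1)}$. The upper bound is Theorem 2 with $\rho=r_*^{1/s}$. Suppose that the remainder $r=ar_*$ is attained on $\mathcal F_s$ for a constant $a\le1$. The condition on $\gamma$ gives (3.1) for large $n$, and $\Gamma_s\ge r_*$. Theorem 1 then yields $2a\ge c$.

For part 2, take $r=C(\log n/n)^{2/3}$. Then $\rho\asymp(\log n/n)^{1/3}$ and $\Gamma_s\asymp(\log n/n)^{\max\{s/3,1/2\}}$. Apply the two assertions of Theorem 1, and Theorem 2 with this $\rho$.

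For part 3, existence is the first assertion of Theorem 2. Given an estimate that is asymptotically linear on $\mathcal F_{\rm lin}$, we may assume that $\lambda\to\infty$, that $r=o(n^{-1/2})$, and that (3.1) holds. Then $\Gamma_1=\sqrt{\lambda/n}$ for large $n$, and the second assertion of Theorem 1 applies. ∎

### 5.4 Proof of Proposition 1

With $\alpha=\log2/\log3$, the Cantor measure satisfies $\mu_0(J)\le C|J|^\alpha$ for all intervals $J$. It also satisfies $\mu_0([u-t,u+t])\ge ct^\alpha$ for $u\in\mathcal C$ and $t\le1$.

Let $U$ be an ellipsoid with semi-axes at most one and centre $x\in\mathcal C\times[-1/2,1/2]^{d-1}$. Let $U'$ be its concentric copy of half the size. We claim that, for polynomials $\pi$ of degree at most $m-1$,
$$\int_{U'}\pi^2\,d\mu\ge c\,\mu(U)\sup_U\pi^2,\qquad\mu(U)\ge c\operatorname{vol}(U).\tag{5.9}$$

Write $U=x+M\mathbb B$, where $\mathbb B$ is the unit ball and $M$ is lower triangular with $a=M_{11}\in(0,1]$. In the coordinates of $\mathbb B$, the measure $\mu_0\times\mathrm{Leb}$ becomes
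$$a^{\alpha-1}|\det M|\,(\nu\times\mathrm{Leb}),\qquad\nu(J)=a^{-\alpha}\mu_0(x_1+aJ).$$
Here $\nu(J)\le C|J|^\alpha$ and $\nu([-1/4,1/4])\ge c$. The restrictions of such measures to $[-1/4,1/4]$ form a weakly relatively compact family, whose limits are nonzero and have no atoms.

A nonzero polynomial cannot vanish on the product of an infinite set and a ball. By compactness, the integral of $\pi^2$ against $\nu\times\mathrm{Leb}$ over $[-1/4,1/4]\times\{|y|\le1/4\}$ is at least $c\sup_{\mathbb B}\pi^2$. This set corresponds to a part of $U'$ on which the last $d-1$ coordinates stay in $[-1,1]$. Since also $\mu(U)\le Ca^{\alpha-1}|\det M|$ and $a^{\alpha-1}\ge1$, we obtain (5.9).

Next let $x$ be any point of the support. Let $U$ have semi-axes $h\rho,h,\dots,h$, with $h,\rho\le1$, and let its short axis be within a fixed multiple of $\rho$ from $e_1$. Then $U$ is contained in a fixed multiple of the box $[-h\rho,h\rho]\times[-h,h]^{d-1}$ centred at $x$, and $U'$ contains a small fixed multiple of this box. Restrict the last $d-1$ coordinates of the small box to an orthant that points into the cube. The same argument, with diagonal $M$, gives (5.9).

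We pass to the empirical measure $\mu_n$ by the relative Vapnik–Chervonenkis inequality (Boucheron et al., 2005, Theorem 5.1). For a fixed class of sets of finite VC dimension, it implies that, with probability at least $1-n^{-2}$, every set $G$ in the class satisfies
$$\tfrac12\mu(G)-C\log n/n\le\mu_n(G)\le2\mu(G)+C\log n/n.$$
We apply it to intersections of ellipsoids with the sets $\{\pi^2\ge t\}$. If $\sup_U\pi^2=1$, then (5.9) gives $\mu(U'\cap\{\pi^2\ge c/2\})\ge(c/2)\mu(U)$. By the Borel–Cantelli lemma, almost surely for large $n$,
$$\sum_{X_j\in U'}\pi^2(X_j)\ge c\,\#\{j:X_j\in U\}\,\sup_U\pi^2\tag{5.10}$$
for all the above ellipsoids of volume at least $C\log n/n$. Since $|\mathcal I|\ge2^{-d}n$ eventually, Assumption 3 follows.

The windows of HJS have at least this volume if their initial constant is large. Their kernel is bounded below on $U'$, and the kernel and its derivative are bounded and vanish outside $U$. Thus (5.10) with linear $\pi$ gives the first part of their Assumption 5, and (5.10) with $\pi=1$ gives the third. The second part holds for every design by their Lemma 1. ∎

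### 5.5 Proof of Theorem 3

*Lower bound.* Apply Lemma 1 with $\tau=n^{-1/(2s+2)}/12$. Let $M_1(p,q)$ and $M_2(p,q)$ be the first two coordinates of $\mathbf E\widehat\beta$ under $f_{p,q}$. They are polynomials of degree at most $D$. For a random design, the coefficients are integrable by interpolation on the rectangle of Lemma 1.

On that rectangle, the polynomial $\Phi=(1+q)M_2-pM_1$ satisfies $|\Phi|\le2r$. Bernstein's inequality states that a polynomial of degree $D$ bounded by one on $[-1,1]$ has derivative at most $D/\sqrt{1-x^2}$ in absolute value. Hence
$$|\partial_q\Phi(p,0)|\le CDr\tau^{1-s}\qquad\text{for }|p|\le\tau/2.$$

Now $\partial_q\Phi(p,0)=M_2(p,0)+J(p)$, where
$$J(p)=\partial_q(M_2-pM_1)(p,0)=\mathbf E_{f_{p,0}}(\widehat\beta_2-p\widehat\beta_1)\sum_i\chi(X_{i1})\varepsilon_i.$$
This is a polynomial of degree at most $D$. Since $f_{p,0}\in\mathcal F_{\rm lin}$ for all $|p|\le1$, the Cauchy–Schwarz inequality gives $|J|\le Cr\tau\sqrt n$ on $[-1,1]$. A second use of Bernstein's inequality yields
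$$|J(\tau/2)-J(0)|\le CDr\tau^2\sqrt n.$$
Finally, $c_f\ge1$ implies $M_2(\tau/2,0)-M_2(0,0)\ge\tau/4-2r$. Combining these bounds,
$$\tau\le CDr\big(\tau^{1-s}+\tau^2\sqrt n\big)\le CDr\tau^{1-s},$$
which is the lower bound.

*Upper bound.* Write $x=(u,z)$ and $\theta=(\theta_1,\theta')$. Let $W$ be a smooth probability density with compact support in $(-1,1)^{d-1}$. Put
$$w(u)=\int g'(\theta^Tx)W(z)\,dz\in[1/2,2],$$
and let $F$ be a primitive of $w$. Then
$$\int fW\,dz=\theta_1F(u)+\text{const},\qquad-\int f\,\nabla W\,dz=\theta'w(u).$$
By its definition, $F$ has a bounded Hölder constant of order $s$. By the second identity, $|\theta'|F$ has a bounded Hölder constant of order $s+1$.

Choose $l=3^{-j}\asymp n^{-1/(2s+2)}$. On each of the $2^j$ intervals $J$ covering $\mathcal C$, let $\omega$ be the polynomial of degree at most $m$ such that $\int_J\omega\pi\,d\mu_0=\int_J\pi'\,d\mu_0$ for all polynomials $\pi$ of degree at most $m$. By self-similarity, $|\omega|\le C/l$. With $X_i=(u_i,z_i)$, define
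$$\widehat\beta=\frac{2^{d-1}}n\sum_iY_i\big(\omega(u_i)W(z_i),\,-\nabla W(z_i)\big).$$
Its total variance is at most $C/(nl^2)$. Its mean is $\theta\int w\,d\mu_0+\eta e_1$, where
$$\eta=\theta_1\int(\omega F-F')\,d\mu_0.$$
Taylor's formula on each $J$ gives $|\eta|\le Cl^{s-1}$ and $|\theta'||\eta|\le Cl^s$.

Since $|\Pi_\theta e_1|=|\theta'|$, the mean is within $Cl^s$ of a multiple of $\theta$. The multiplier is at least $1/4$ for large $n$. So $4\widehat\beta$ satisfies the hypothesis of the theorem with $r\le C\big(l^s+1/(l\sqrt n)\big)\le Cn^{-s/(2s+2)}$. ∎
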